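# A threshold theorem for variational quantum algorithms trained with dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms are intended for noisy and imperfectly calibrated hardware, yet most rigorous results on their training are negative. Here we prove a threshold theorem that covers the training itself. For any quantum circuit we construct an 8-local Hamiltonian with constant weights and an ansatz made only of independently parametrized two-qubit blocks. The device may surround each block with arbitrary unknown fixed unitaries and add local noise below a constant threshold. It must supply fresh qubits and nearly ideal single-qubit Pauli measurements. The optimizer is gradient descent with Gaussian noise and dropout. From any initialization, and after a number of device runs that does not depend on the circuit size, it reaches a low energy density. The trained device then implements the circuit up to small errors and sparse faults, and can therefore solve any problem in BQP. The Hamiltonians are engineered for this purpose, and the constants are not practical.

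## I. Introduction

A variational quantum algorithm tunes a circuit so as to lower a measured energy. One original motivation was that this feedback loop should absorb calibration errors and tolerate some noise [1, 2]. Biamonte [3] showed that the model is universal, in the sense that the output of any circuit is encoded in the minimizer of a suitable cost function. That result leaves open whether an optimizer can find the minimizer, especially on faulty hardware.

Uvarov and Biamonte [4] studied the first obstacle, barren plateaus [5], for ansätze made of independent random blocks. They bounded the gradient variance from below in terms of the causal cones of the Hamiltonian terms. Zhang, Liu and Zhang [6] later showed that wide cones are harmless if each qubit meets few blocks.

Large initial gradients are not sufficient, however. The landscape may be full of traps [7]. Observables of randomly initialized circuits can be estimated classically on any architecture, and Angrisani et al. [8] asked whether training can lead from this region to an intractable one of optimal cost (see also [9]). Noise flattens the landscape of deep circuits [10] and makes typical circuits effectively shallow [11].

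Positive results are more limited. Convergence is known for strongly overparametrized ansätze [12], and the stability of convergence guarantees under perturbations is studied in [13]. There are trainable models that cannot be dequantized, in which the hard computation sits in gates that are not trained [14]. Control parameters of an error-correcting circuit can be tuned locally from its detection events, as shown in experiments and simulations [15, 16]. We know of no published proof that a circuit with no fixed gates can be trained, at a constant noise rate, to perform an arbitrarily long quantum computation.

We give such a proof. The causal cone is used twice. First, re-randomizing a small fraction of the blocks in each run cuts the cones into pieces of bounded mean size, at every point of the landscape. Second, a qubit with a small causal cone makes a certain local Hamiltonian term rigid, so that low energy certifies what happens on a wire that is never measured.

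The closest constructions are those of Anshu, Breuckmann and Nguyen [17] and of Malz and Trivedi [18]. They embed fault-tolerant circuits in injective tensor networks, at the price of weak depolarizing noise. We borrow that idea, together with the percolation picture of Aharonov [19]. Those works do not consider training.

The rest of this section fixes the model and states the results. Section II builds the ansatz and the Hamiltonian and collects probabilistic tools. Section III proves the main theorem, Section IV derives universality, and Section V concludes.

### A. Basic definitions and notation

**Definition 1 (Circuit).** A *circuit* $\mathcal Q$ is a sequence of $N$ two-qubit gates $U_v$. Each input of a gate is either a fresh qubit $|0\rangle$ or an output of an earlier gate. In the latter case it is an *internal wire*. The remaining outputs are *terminal*. We write $\mathcal V_v$ for the channel that $U_v$ induces from its internal inputs to its two outputs.

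The gates and internal wires form a graph of degree at most four. All distances refer to this graph.

**Definition 2 (Implementation).** A random set $B$ is *$q$-sparse* if $\Pr[S\subseteq B]\le q^{|S|}$ for every fixed set $S$. A *$\nu$-implementation* of $\mathcal Q$ produces its terminal state by replacing each $\mathcal V_v$ with a random channel $\mathcal C_v$, where the set $\{v:\|\mathcal C_v-\mathcal V_v\|_\diamond>\nu\}$ is $\nu$-sparse.

**Definition 3 (Ansatz and device).** An *ansatz* is a fixed arrangement of two-qubit blocks with independent settings $G_j\in SU(4)$. A *device of noise strength $\varepsilon$* runs it as follows.

1. When asked for $G_j$, it applies a two-qubit channel within diamond distance $\varepsilon$ of the unitary $A_jG_jA_j'$. The unitaries $A_j,A_j'\in SU(4)$ are fixed, arbitrary and unknown. The error may depend on $j$ and, measurably, on $G_j$.
2. Each qubit is prepared in $|0\rangle$ before its first block and measured in a chosen Pauli basis after its last block. Each preparation is followed, and each measurement preceded, by a one-qubit channel within $\varepsilon$ of the identity.

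There is no feed-forward within a run. A supply of fresh qubits is necessary for any threshold against depolarizing noise [20].

**Example 1.** Let the $A_j$ be independent and Haar random. Then every setting chosen without feedback produces a Haar-random circuit, even for $\varepsilon=0$. Such a device cannot be programmed directly.

**Definition 4 (Training).** In a run with *dropout rate* $r$, each setting is independently replaced, with probability $r$ and for that run only, by a Haar-random one. Let $\bar E$ be the mean energy of such a run. For each of the 15 nontrivial two-qubit Pauli strings $F$, define the parameter-shift gradient [21]

$$g_{j,F}=\bar E\big(e^{-\mathrm i\pi F/4}G_j\big)-\bar E\big(e^{\mathrm i\pi F/4}G_j\big). \tag{1}$$

A training step obtains estimates $\hat g_{j,F}$ and updates all blocks at once:

$$G_j\leftarrow\exp\Big(-\mathrm i\sum_F\big[-\eta\,\hat g_{j,F}+\sqrt{2\eta T}\,\zeta_{j,F}\big]F\Big)G_j. \tag{2}$$

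The $\zeta_{j,F}$ are independent standard Gaussians. Training consists of $n_1$ steps at temperature $T=T_1$, followed by $n_2$ steps at $T=T_2$. Dropout is then switched off.

This is stochastic gradient Langevin dynamics [22] with a variant of dropout [23, 24]. All blocks share one learning rate, one temperature schedule and one dropout rate.

### B. Fault tolerance

For calibrated gates, the following threshold theorem is standard. Aharonov and Ben-Or [25] give a construction without intermediate measurements. The formulation for sparse, or *local stochastic*, faults can be found in [26].

**Theorem 1 ([25, 26]).** *There is $p_0>0$ with the following property. Given $\zeta>0$, any circuit with one output bit can be compiled, in time polynomial in its size and $1/\zeta$, into a circuit with fresh qubits, discarded qubits and final measurements, together with an efficient classical decoder. If a $p_0$-sparse set of gates is replaced by arbitrary channels, the decoded bit is within $\zeta$ of the ideal one in distribution.*

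### C. Statement of main results

**Theorem 2.** *For every $\nu\in(0,1)$ there are constants $\varepsilon_0,\mu>0$ and constant training parameters $r,\eta,T_1,T_2,n_1,n_2$ such that the following holds. For every circuit $\mathcal Q$ with $N$ gates, one can efficiently construct an ansatz and a Hamiltonian $H$ with these properties.*

1. *The ansatz has at most $16N$ qubits and no gates other than its blocks. Each qubit meets $O(1)$ blocks. The ansatz depends on the wiring of $\mathcal Q$ but not on its gates.*
2. *$H$ is a sum of at most $3N$ projectors, each acting on at most 8 qubits and having weight $1$ or $\mu$. Its ground energy is zero.*
3. *Train on any device of noise strength at most $\varepsilon_0$, from any initial setting, using the gradient estimator of Section III B. This takes $O(1)$ runs of the device in total. The trained device is a $\nu$-implementation of $\mathcal Q$. Averaged over the training, each projector has expectation at most $2\nu$.*

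*All constants depend only on $\nu$.*

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that every problem in BQP can be solved on any device of noise strength at most $\varepsilon_0$. The procedure trains a polynomial-size ansatz as in Theorem 2 for $O(1)$ runs, runs it once more without dropout, and decodes the outcome classically.*

In particular, one may start from independent Haar-random blocks, as in [4, 8]. This answers the question of [8] affirmatively when optimal cost is read as low energy density, and does so at a constant noise rate.

## II. Preliminaries

### A. Idea of the proof

There are two difficulties.

The first is that the Hamiltonian cannot see the internal wires. We therefore place on each wire a small trainable circuit, called a *probe*. A trained probe mostly transmits its input. With a small probability it exposes the input to measurement and sends on half of a Bell pair. We show that a single projector forces this behavior, up to changes of basis at the two ends. A second projector then compares the probes around a gate and tests that gate.

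The second difficulty is noise. On a noisy device, every term depends slightly on every block in its causal cone. A block may lie in $\Theta(N)$ cones, so the naive bound on the error in its gradient is of order $\varepsilon N$. To remove this error we realize each gate as a *chain* of $K$ consecutive blocks. A small dropout rate hardly affects a probe, but it erases the input of a long chain in most runs.

A long chain also learns $K$ times faster than a single block. The chains can therefore settle while the probes are practically still. Each probe or chain fails with small probability, and we show that the failures are sparse.

### B. Probes

Fix $p\in(0,1)$, and let $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. Define an isometry from one qubit to three qubits $\mathsf f,\mathsf a,\mathsf b$ and an outgoing wire:

$$J|\psi\rangle=\sqrt{1-p}\;|0\rangle_{\mathsf f}|00\rangle_{\mathsf{ab}}|\psi\rangle_{\rm out}+\sqrt p\;|1\rangle_{\mathsf f}|\psi\rangle_{\mathsf a}|\Phi\rangle_{\mathsf b,\rm out}. \tag{3}$$

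Let $J'$ be the same map on qubits $\mathsf f',\mathsf a',\mathsf b'$, with the flag states $|0\rangle,|1\rangle$ replaced by $|00\rangle_{\mathsf{cf}'},|11\rangle_{\mathsf{cf}'}$. The *ideal probe* is $W_0=J'J$. We call $\mathsf f,\mathsf a,\mathsf b,\mathsf c,\mathsf f',\mathsf a',\mathsf b'$ its *visible* qubits.

**Definition 5 (Probe).** A *probe* consists of three trainable unitaries.

- The *reader* acts on the incoming wire and three fresh qubits. It outputs $\mathsf f,\mathsf a,\mathsf b$ and one inner qubit.
- The *coin* acts on two fresh qubits. It outputs $\mathsf c$ and a second inner qubit.
- The *writer* acts on both inner qubits and two fresh qubits. It outputs $\mathsf f',\mathsf a',\mathsf b'$ and the outgoing wire, which is carried by one of its fresh qubits.

The coin is one block. The reader and the writer are checkerboard circuits deep enough to realize every four-qubit unitary up to a phase.

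Let $m$ be the number of blocks in a probe, and let $W(\gamma)$ be its isometry for block values $\gamma\in SU(4)^m$. The ideal probe is realizable: the coin prepares $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$, and the writer is controlled by the second of these qubits.

Let $h$ be the projector on the visible qubits whose kernel is spanned by the four vectors $\langle j|_{\rm out}W_0|i\rangle$. The energy of a probe with maximally mixed input is

$$e(\gamma)=\tfrac12\operatorname{Tr}\,W(\gamma)^\dagger h\,W(\gamma).$$

For any other input the energy is at most $2e(\gamma)$.

**Proposition 1 (Rigidity).** *We have $e(\gamma)=0$ if and only if $W(\gamma)=yW_0x$, where $x$ and $y$ are unitaries on the incoming and outgoing wire.*

*Proof.* Sufficiency is clear. Suppose that $e(\gamma)=0$, and put $\alpha_{ik}=\langle k|J|i\rangle$ and $\beta_{kj}=\langle j|J'|k\rangle$. The four vectors $\alpha_{ik}$ are linearly independent, because their components with flag 1 are $\sqrt{p/2}\,|i\rangle_{\mathsf a}|k\rangle_{\mathsf b}$. The same holds for the $\beta_{kj}$. Since $hW=0$, there is a $4\times4$ matrix $M$ such that

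$$\langle j'|W|i'\rangle=\sum_{i,j}M_{(i',i),(j,j')}\sum_k\alpha_{ik}\otimes\beta_{kj}.$$

Split the indices of $W$ into two groups: the input together with $\mathsf f,\mathsf a,\mathsf b$, and everything else. Across this split, $W$ has the rank of $M\otimes\mathbb 1_2$. Only one qubit joins the reader to the rest of the probe, so that rank is at most two. Hence $M$ has rank one, and $W=yW_0x$ for some nonzero matrices $x,y$.

The causal cone of $\mathsf c$ contains only the coin. Therefore $W^\dagger|z\rangle\langle z|_{\mathsf c}W$ is a multiple of the identity for $z=0,1$. With $Y=y^\dagger y$, Eq. (3) gives

$$W^\dagger|1\rangle\langle1|_{\mathsf c}W=\tfrac p2(\operatorname{Tr}Y)\,x^\dagger x,$$

$$W^\dagger|0\rangle\langle0|_{\mathsf c}W=(1-p)\,x^\dagger\big[(1-p)Y+\tfrac p2(\operatorname{Tr}Y)\mathbb 1\big]x.$$

By the first identity, we may rescale $x$ and $y$ so that $x$ is unitary. The second then gives $Y\propto\mathbb 1$. Finally, $W^\dagger W=\mathbb 1$ forces $Y=\mathbb 1$. ∎

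We call a probe of this form *exact*. By compactness,

$$\omega(s):=\max_{e(\gamma)\le s}\ \min_{x,y\in U(2)}\|W(\gamma)-yW_0x\|\ \longrightarrow\ 0\qquad(s\to0). \tag{4}$$

We give $SU(4)$ the bi-invariant metric in which the Pauli generators are orthonormal. The function $e$ is real analytic on a compact manifold. The Łojasiewicz gradient inequality [27] thus provides $e_0>0$ and $\alpha\in(0,1)$ such that

$$|\nabla e|\ge e^{\alpha}\qquad\text{wherever } e\le2e_0. \tag{5}$$

### C. The ansatz and the Hamiltonian

Replace each gate $v$ of $\mathcal Q$ by a chain of $K$ blocks acting on its two qubits, and insert a probe $P$ on each internal wire. We call probes and chains *cells*. There are at most $2N$ fresh inputs and at most $2N$ probes, and each probe adds seven qubits. This gives part 1 of Theorem 2.

For a gate $v$ with $k$ internal inputs, define:

- $\Pi_v$, the projector onto $\mathsf f'=1$ in all incoming probes and $\mathsf f=1$ in all outgoing probes;
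- $|\Phi_v\rangle$, the state obtained by sending one half of $|\Phi\rangle^{\otimes k}$ through $\mathcal V_v$.

We place the untouched half of $|\Phi_v\rangle$ on the qubits $\mathsf b'$ of the incoming probes. Each output is placed on the qubit $\mathsf a$ of its probe, or on the terminal qubit if there is no probe. Set

$$h_v=\Pi_v\otimes\big(\mathbb 1-|\Phi_v\rangle\langle\Phi_v|\big),\qquad H=\sum_Ph_P+\mu\sum_vh_v, \tag{6}$$

where $h_P$ is the copy of $h$ on probe $P$.

Let $Q_v$ be the two-qubit projector that fixes the fresh inputs of $v$ to $|0\rangle$, and define

$$\phi_v(X)=p^{\deg v}\Big(1-\frac{|\operatorname{Tr}Q_vX|^2}{(\operatorname{Tr}Q_v)^2}\Big).$$

Only finitely many different functions $\phi_v$ occur. They ignore the phase of $X$, so we regard them as functions on $SU(4)$.

**Proposition 2.** *Suppose the probes adjacent to $v$ are exact and the chain applies a unitary $L$. Let $y$ be the tensor product of the $y_P$ over incoming probes, and $x$ that of the $x_P$ over outgoing probes, both padded with identities. Then, whatever channels act elsewhere,*

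$$\langle h_v\rangle=\phi_v(X),\qquad X=U_v^\dagger\,xLy.$$

*Proof.* By (3), each flag in $\Pi_v$ equals 1 with probability $p$, regardless of the state entering its probe. Given these flags, each incoming wire and its qubit $\mathsf b'$ are in the state $(\mathbb 1\otimes y_P)|\Phi\rangle$, decoupled from everything else. Each outgoing probe applies $x_P$ and stores the result in $\mathsf a$. The resulting state has overlap $\operatorname{Tr}Q_vX/\operatorname{Tr}Q_v$ with $|\Phi_v\rangle$. ∎

Ideal probes and $L\propto U_v$ make every term vanish. This proves part 2 of Theorem 2.

### D. Sparse sets and Langevin steps

**Lemma 1.** *Let $B_1,\dots,B_k$ be $q$-sparse sets, with arbitrary dependence. Suppose that each of a collection of sites watches at most $k$ elements, and each element is watched by at most $k$ sites. Then the sites that watch an element of $\bigcup_iB_i$ form a $k^2q^{1/k^2}$-sparse set.*

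*Proof.* For each site in a set $S$, choose a watched element and an index $i$. There are at most $k^{2|S|}$ choices. Each choice involves at least $|S|/k$ distinct elements, of which at least $|S|/k^2$ share an index. It is therefore realized with probability at most $q^{|S|/k^2}$. ∎

Let $\mathcal F_n$ be the history of training up to step $n$, including the gradient estimates of that step but not its Gaussians. Write $\mathbb E_n$ for the expectation given $\mathcal F_n$. A process *belongs to a cell* if its value at time $n+1$ is determined by $\mathcal F_n$ and the Gaussians of that cell in step $n$.

**Lemma 2.** *For each cell $c$, let $M^c_n$, $0\le n\le n_*$, be a nonnegative supermartingale that belongs to $c$, with $M_0^c\le q$. Then $\{c:M^c_{n_*}\ge1\}$ is $q$-sparse.*

*Proof.* Given $\mathcal F_n$, the variables $M^c_{n+1}$ are independent. Hence $\prod_{c\in S}M^c_n$ is a supermartingale, and Markov's inequality gives the claim. ∎

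Our supermartingale inequalities will hold only under some $\mathcal F_n$-measurable condition. We then set the process to zero after the first step at which the condition fails. Lemma 2 applies, and it controls those cells for which the condition never fails.

Let $f\ge0$ be a smooth function on a power of $SU(4)$, with minimum zero, and put $\mathsf L=T\nabla^2-\nabla f\cdot\nabla$. Call step $n$ of a process $X_n$ *$(\kappa,\beta)$-accurate* if, for all smooth $u$,

$$\big|\mathbb E_nu(X_{n+1})-u(X_n)-\kappa\,\mathsf Lu(X_n)\big|\le\kappa\beta\|u\|_{C^3}.$$

**Lemma 3.** *Fix $a,q>0$. For all sufficiently small $T$, and then all sufficiently large $\tau$, there is $\beta\in(0,1)$ with the following property. Let $\kappa\le\beta$ and $n_*=\lceil\tau/\kappa\rceil$, and let $X_n^c$ be processes belonging to distinct cells, with arbitrary starting points. Then the cells whose first $n_*$ steps are all $(\kappa,\beta)$-accurate, but for which $f(X^c_{n_*})>a$, form a $q$-sparse set. The function $f$ may vary from cell to cell within a finite list.*

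*Proof.* For small $T$, the mean of $f$ in the Gibbs measure proportional to $\exp(-f/T)$ is at most $aq/4$. The operator $\mathsf L$ generates an elliptic diffusion on a compact connected manifold, with this measure as its stationary law. Hence $\exp(t\mathsf L)f$ converges uniformly to the mean. For large $\tau$ it is at most $aq/2$ at all times $t\ge\tau$.

Let $u_n=\exp((n_*-n)\kappa\mathsf L)f\ge0$. The derivatives of these functions of any fixed order are bounded in terms of $f$, $T$ and $\tau$. An accurate step therefore satisfies

$$\mathbb E_nu_{n+1}(X_{n+1})\le u_n(X_n)+C'\kappa\beta,$$

with $C'=C'(f,T,\tau)$. Apply Lemma 2 to

$$M_n=\big[u_n(X_n)+C'\kappa\beta(n_*-n)\big]/a.$$

We have $M_{n_*}=f(X_{n_*})/a$, and $M_0\le q$ once $C'\beta(\tau+1)\le aq/2$. ∎

## III. Proof of Theorem 2

It remains to prove part 3. We begin with two reductions.

First, merge the preparation and measurement errors into the adjacent blocks. This multiplies the noise strength by at most five. From now on, $\varepsilon$ denotes the merged strength.

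Second, use $A_jG_jA_j'$ as the variable in place of $G_j$. Equations (1) and (2) keep their form, with $F$ replaced by $A_jFA_j^\dagger$. These generators are again orthonormal and square to the identity, and we use no other property of them. Dropout is unchanged, by invariance of the Haar measure. Thus the unknown unitaries disappear from the analysis.

Write $\partial_{j,F}$ for the derivative along $G_j\mapsto e^{-\mathrm i\theta F}G_j$. For an expectation value in a noiseless circuit, the difference in (1) equals this derivative. Put $\lambda=(1-r)^K$, and assume

$$r\le\lambda\le\mu\le\tfrac1{256},\qquad K\varepsilon\le\lambda^2. \tag{7}$$

Below, $C$ denotes constants that depend at most on $p$.

### A. Cutting the causal cones

Let $\mathcal D$ be the two-qubit channel that outputs the maximally mixed state. A Haar-random block averages to $\mathcal D$. A noiseless chain with unitary channel $\mathcal L$ therefore averages under dropout to $\lambda\mathcal L+(1-\lambda)\mathcal D$. Noise changes this by at most $K\varepsilon$, so the averaged chain can be written as

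$$(1-2\lambda)\mathcal D+2\lambda\mathcal M,\qquad\big\|\mathcal M-\tfrac12(\mathcal L+\mathcal D)\big\|_\diamond\le\lambda/2. \tag{8}$$

The normalized Choi matrix of $\mathcal D/2$ is $\mathbb 1/32$, so $\mathcal M$ is a channel.

The statistics of a run can thus be described as follows. Each gate is independently *open* with probability $2\lambda$, in which case it applies $\mathcal M$. Otherwise it is *closed* and applies $\mathcal D$. Given this pattern, the final state is a product over *pieces*. A piece is a connected set of open gates together with their probes and terminal qubits, or else an isolated probe or terminal qubit.

A piece with $n$ open gates meets at most $C(n+1)$ terms of $H$. The expected number of self-avoiding paths of $k$ open gates that start at or next to a given gate is at most $C(8\lambda)^k$.

**Proposition 3.** *Assume (7).*

*(i) At every setting of the ansatz, each block $j$ of a probe satisfies*

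$$|g_{j,F}-\partial_{j,F}e|\le C\mu.$$

*(ii) Suppose each probe adjacent to $v$ has $e\le e'$ and lies within $\delta'$ of a given exact probe in operator norm. Define $X$ as in Proposition 2. Then each block $j$ of the chain $v$ satisfies*

$$\Big|\frac{g_{j,F}}{\lambda\mu}-\partial_{j,F}\phi_v(X)\Big|\le C\Big(\delta'+\frac{e'+\lambda}{\mu}\Big).$$

*Proof.* Condition on the pattern. Shifting block $j$ changes only the piece that contains it.

(i) The number of open gates in this piece has mean at most $C\lambda$. Patterns in which that number is nonzero thus contribute an error of at most $C\lambda$.

In the remaining patterns the probe is isolated and has maximally mixed input. Its own term equals $e$ up to $C(r+\varepsilon)$ at both shifted settings. The only other affected terms are two gate terms of weight $\mu$.

(ii) The shift matters only if $v$ is open, which has probability $2\lambda$. Condition on this event. As before, patterns with further open gates in the piece contribute an error of at most $C\lambda$.

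In the remaining patterns the piece consists of $v$ with its probes and terminal qubits. Each of its probe terms lies between $0$ and $2e'+C\lambda$, whatever the input. In the gate terms, replace the probes by the exact ones and $\mathcal M$ by $\frac12(\mathcal L+\mathcal D)$. This costs at most $C\mu(\delta'+\lambda)$.

After the replacement, the terms of the neighboring gates do not depend on $\mathcal L$. Indeed, an earlier neighbor sees only qubits whose causal cones miss $v$. A later neighbor sees the qubits $\mathsf b'$ of outgoing probes on the event $\mathsf f'=1$. For each such probe this event has probability $p$ and leaves $\mathsf b'$ maximally mixed, independently of the input.

By Proposition 2, the term $\mu h_v$ contributes $\frac\mu2\partial_{j,F}\phi_v(X)$. Multiplying by $2\lambda$ gives the claim. ∎

### B. Estimating all derivatives at once

Assign the blocks and the term of a chain to its gate. Assign those of a probe to the gate at which its wire starts. For a radius $\rho$, let $H_j$ be the part of $H$ within distance $\rho$ of block $j$. Color the blocks so that equal colors are more than $4\rho$ apart. The number of colors does not depend on $N$.

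For each color, each $F$ and each sign in (1), shift all blocks of that color and perform $R$ runs with dropout. In every run, measure each qubit in a uniformly random Pauli basis.

A Pauli string of weight $w$ is estimated by $3^w$ times the product of its outcomes if all bases match, and by zero otherwise [28]. This gives an unbiased one-run estimate $Z_j$ of $\langle H_j\rangle$, with $|Z_j|\le z:=C4^\rho$. Let $\hat g_{j,F}$ be the difference of the two sample means.

Call a cell *misinformed* if, at some step, one of its estimates has $|\hat g_{j,F}-g_{j,F}|>\lambda^2$.

**Proposition 4.** *Assume (7), and fix $q>0$ and the number of training steps. There are $\rho$ and $R$, independent of $N$, for which the misinformed cells form a $q$-sparse set.*

*Proof.* A term outside $H_j$ responds to a shift of $j$ only through a path of at least $\rho$ open gates. Such terms contribute at most $C(8\lambda)^\rho$ to $g_{j,F}$.

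Let $\Omega_j$ be the event that a self-avoiding path of $\rho$ open gates starts within distance $\rho+1$ of $j$. Then $z\Pr[\Omega_j]\le C(128\lambda)^\rho$. Choose $\rho$ so that both bounds are at most $\lambda^2/10$.

Outside $\Omega_j$, the pieces that meet $H_j$ are determined by the gates within distance $2\rho$ of $j$. Consequently, the pairs $(1_{\Omega_j},\,Z_j1_{\Omega_j^c})$ are independent for blocks of one color. The law of each pair is also unaffected by the shifts of the other blocks.

Suppose that, for both signs, the sample means of $z1_{\Omega_j}$ and $Z_j1_{\Omega_j^c}$ are within $\lambda^2/10$ of their expectations. Each sample mean of $Z_j$ is then within $4\lambda^2/10$ of the value that $\langle H_j\rangle$ takes when only $j$ is shifted. Hence $|\hat g_{j,F}-g_{j,F}|\le\lambda^2$.

By Hoeffding's inequality, the supposition fails with probability at most $8\exp(-cR)$, where $c>0$ does not depend on $N$. Given the past, these failures are independent within one step, color and generator. The inaccurate estimates therefore lie in a bounded number of $8\exp(-cR)$-sparse sets. Apply Lemma 1 and take $R$ large. ∎

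**Remark.** The rest of the proof uses only the conclusion of Proposition 4. One may instead estimate each derivative separately from the total energy, using polynomially many runs.

### C. Choice of constants

The constants are fixed in the following order. Each depends only on the earlier ones.

1. Set $p=\nu/16$ and $a=p^4\nu^2/512$. Choose $q$ with $25q^{1/25}\le\nu$.
2. Lemma 3 for the functions $\phi_v$, with threshold $a$, gives $T',\tau',\beta'$. Lemma 3 for $e$, with threshold $e_0$, gives $T_1,\tau_1,\beta_1$.
3. Choose $\delta$ sufficiently small compared with $\beta'$ and $\nu$.
4. Put $e_1=\delta\mu$ and $\sigma=e_1^\alpha$. Choose $\mu\le1/256$ so that $e_1\le e_0$ and $\omega(2e_1)\le\delta$, and so that $\mu$ is sufficiently small compared with both $\beta_1$ and $\sigma$. The last requirement can be met because $\alpha<1$. Put $\tau_2=2e_0/\sigma^2$.
5. Choose $\lambda\le e_1$ so that $T_2:=\lambda\mu T'$ is sufficiently small.
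6. Choose $K$ so that $r:=1-\lambda^{1/K}\le\lambda$ and $\tau'/(K\lambda\mu)$ is sufficiently small.
7. Choose $\eta$ sufficiently small. Put $n_1=\lceil\tau_1/\eta\rceil$ and $n_2=n'+n''$, where $n'=\lceil\tau_2/\eta\rceil$ and $n''=\lceil\tau'/(\eta K\lambda\mu)\rceil$.
8. Set $\varepsilon_0=\lambda^2/(5K)$, and take $\rho,R$ from Proposition 4.

Condition (7) holds. The total number of runs is $30R(n_1+n_2)$ times the number of colors, which does not depend on $N$.

We will repeatedly use the Taylor expansion of (2). For a smooth function $u$ of the blocks of one cell,

$$\mathbb E_nu(\text{new})=u+\eta\sum_{j,F}\big(T\,\partial_{j,F}^2u-\hat g_{j,F}\,\partial_{j,F}u\big)+O(\eta^{3/2})\|u\|_{C^3}. \tag{9}$$

We apply it only while the estimates of the cell are within $\lambda^2$ of $g_{j,F}$. The estimates are then bounded, because pieces have bounded mean size. The implied constant thus depends only on choices 1–6.

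### D. Training of the probes

While its estimates are accurate, a probe satisfies $|\hat g-\nabla e|\le C\mu$ by Proposition 3(i). This holds whatever the other cells are doing.

*Reaching the right basin.* By (9), each step at temperature $T_1$ is $(\eta,\beta_1)$-accurate for $e$. Lemma 3 gives a $q$-sparse set $B_1$ such that every probe that is neither misinformed nor in $B_1$ has $e\le e_0$ after $n_1$ steps.

*Descending within the basin.* Consider the next $n'$ steps, for a probe that starts with $e\le e_0$. Let $s_n$ decrease linearly from $e_0$ to $e_1$, so that $s_n-s_{n+1}\le\eta\sigma^2/2$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[e_1,\infty)$. Put $u_n=\chi(e-s_n)$.

Where $\chi'(e-s_n)\ne0$, we have $e_1\le e\le2e_0$. There (5) gives $|\nabla e|\ge\sigma\ge2|\hat g-\nabla e|$, and so $\hat g\cdot\nabla e\ge\sigma^2/2$. The first-order change in $u_n$ is therefore

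$$\chi'(e-s_n)\,\big(s_n-s_{n+1}-\eta\,\hat g\cdot\nabla e\big)\le0.$$

By (9), the remaining terms are at most $C'\eta(T_2+\sqrt\eta)$, where $C'$ depends only on choices 1–4. It follows that

$$M_n=u_n(\gamma_n)+C'\eta(T_2+\sqrt\eta)(n'-n)$$

is a supermartingale. Since $u_0(\gamma_0)=0$, choices 5 and 7 make $M_0\le q$. By Lemma 2, outside a further $q$-sparse set $B_2$, the probe ends these steps with $e<2e_1$.

Call its setting at this moment $\gamma^*$. By (4), we can fix unitaries $x_P,y_P$ with $\|W(\gamma^*)-y_PW_0x_P\|\le\delta$. For probes with $e\ge2e_1$ at this moment, put $x_P=y_P=\mathbb 1$.

*Staying in place.* During the last $n''$ steps, let $u=\|\gamma-\gamma^*\|_2^2/e_1^2$, using the Frobenius norm over all blocks. By (9), the process

$$M_n=u(\gamma_n)+C\eta(n''-n)/e_1^2,$$

stopped when $u$ first reaches 1, is a supermartingale. We have $\eta n''\le\tau'/(K\lambda\mu)+\eta$, so choices 6 and 7 make $M_0\le q$. Outside a further $q$-sparse set $B_3$, the probe stays within $e_1$ of $\gamma^*$. Throughout these steps it then satisfies

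$$e\le C\delta\mu,\qquad\|W-y_PW_0x_P\|\le C\delta. \tag{10}$$

### E. Training of the chains

We use only the last $n''$ steps, and assume nothing about the state of a chain when they begin. Follow the variable

$$X=U_v^\dagger\,x\,G_K\cdots G_1\,y,$$

with $x,y$ built from the unitaries fixed above. Suppose that, at the current step, the estimates of the chain are accurate and its probes satisfy (10). Since $\lambda\le\delta\mu$, Proposition 3(ii) gives

$$\big|\hat g_{j,F}-\lambda\mu\,\partial_{j,F}\phi_v(X)\big|\le C\delta\lambda\mu.$$

Rotating block $j$ with generator $F$ rotates $X$ with generator $SFS^\dagger$, where $S=U_v^\dagger xG_K\cdots G_{j+1}$. As $F$ ranges over an orthonormal basis, so does $SFS^\dagger$. For every function $u$ of $X$ and every $j$, it follows that

$$\sum_F\partial_{j,F}^2u=\nabla^2u,\qquad\sum_F\partial_{j,F}\phi_v\,\partial_{j,F}u=\nabla\phi_v\cdot\nabla u.$$

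All $K$ blocks thus make the same leading contribution to (9). With $\kappa=\eta K\lambda\mu$ and $T_2=\lambda\mu T'$, we obtain

$$\Big|\mathbb E_nu(X_{n+1})-u(X_n)-\kappa\big(T'\nabla^2u-\nabla\phi_v\cdot\nabla u\big)(X_n)\Big|\le\big(C\delta\kappa+O(\eta^{3/2})\big)\|u\|_{C^3}.$$

By choices 3 and 7, the step is $(\kappa,\beta')$-accurate and $\kappa\le\beta'$. Lemma 3 now gives a $q$-sparse set $B_4$. Every chain outside $B_4$ that meets the above conditions at all $n''$ steps ends with

$$\phi_v(X)\le a. \tag{11}$$

### F. The trained circuit

Call a gate *bad* if its chain or one of its probes is misinformed or lies in one of $B_1,\dots,B_4$. By Lemma 1 with $k=5$, the bad gates form a $\nu$-sparse set. Every other gate satisfies (11), and its probes satisfy (10).

Now switch off the dropout. Define $\mathcal C_v$ as the following sequence of operations:

1. apply $y_P$ on each incoming internal wire;
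2. apply the noisy chain;
3. apply the noisy outgoing probes and trace out their visible qubits;
4. apply $y_P^\dagger$ on each outgoing internal wire.

The inserted unitaries cancel along each wire. The channels $\mathcal C_v$ therefore compose to the actual terminal state of the device.

Suppose $v$ is not bad. By (7) and (10), $\mathcal C_v$ is within $C\delta$ of the channel that applies $U_vX$ followed by ideal probes. An ideal probe transmits its input unchanged with probability $(1-p)^2$. Removing at most two of them thus costs at most $8p=\nu/2$. By (11),

$$\min_\theta\|XQ_v-e^{\mathrm i\theta}Q_v\|_2^2=2\operatorname{Tr}Q_v-2|\operatorname{Tr}Q_vX|\le8a/p^4=\nu^2/64.$$

Removing $X$ therefore costs at most $\nu/4$. Choice 3 ensures $C\delta\le\nu/4$, and so $\|\mathcal C_v-\mathcal V_v\|_\diamond\le\nu$. The trained device is a $\nu$-implementation of $\mathcal Q$.

For the same gate, Proposition 2 gives $\langle h_v\rangle\le a+C\delta\le\nu$. Its probes have $\langle h_P\rangle\le C\delta\le\nu$. Each gate is bad with probability at most $\nu$, so every projector has mean expectation at most $2\nu$. This completes the proof. ∎

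## IV. Proof of Corollary 1

Theorem 1 concerns stochastic faults, whereas a $\nu$-implementation also has small coherent errors. We convert the latter into the former.

Compile the BQP computation by Theorem 1, padding any one-qubit gate with a discarded fresh qubit. Put $p_1=p_0/2$. Replace each gate $\mathcal V$ by a subcircuit that realizes the channel $(1-p_1)\mathcal V+p_1\mathcal D$, using fresh and discarded qubits. An absolute constant number $s$ of two-qubit gates suffices. Apply Theorem 2 to the resulting circuit, with $\nu=p_1/(16s)$.

Suppose that all gates of a subcircuit are implemented to within $\nu$. Its total error is then at most $p_1/16$. The normalized Choi matrix of $\mathcal D$ is at least $\mathbb 1/16$, so the subcircuit acts as $(1-p_1)\mathcal V+p_1\mathcal N$ for some channel $\mathcal N$. Given the outcome of training, this is an independent fault of probability $p_1$.

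The remaining subcircuits form an $s\nu$-sparse set, and we count them as faulty. For any set $S$ of gates of the compiled circuit,

$$\Pr[\text{all of }S\text{ is faulty}]\le\sum_{S'\subseteq S}(s\nu)^{|S'|}\,p_1^{|S\setminus S'|}\le p_0^{|S|}.$$

By Theorem 1, the decoded bit is within $\zeta$ of the ideal one in distribution, where the probability is over both the training and the final run. Since $\nu$ is an absolute constant, so are $\varepsilon_0$ and the number of runs. ∎

**Remark.** Definition 3 assigns no separate error to waiting. If idle steps of $\mathcal Q$ are written as identity gates, each qubit of the ansatz needs to live only for a bounded time. Memory noise is then covered at the cost of a constant factor in $\varepsilon_0$.

## V. Conclusions and future work

A noisy device with no calibrated block can be turned into a fault-tolerant quantum computer by minimizing one local energy. Fixed unitary errors of any size around the blocks are trained away. The remaining noise is removed by an error-correcting circuit that the device has learned. The number of training runs does not grow with the computation.

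The causal cone criterion of [4] and the simulability results of [8, 9] suggest a conflict between trainability and computational power. The construction avoids it by giving the circuit different effective causal cones at different times. During training they are small, and the runs break into small pieces. In the final run they extend through the whole circuit, and the computational hardness lies in that run.

The result has several limits. The Hamiltonian is built from the target circuit, so nothing follows for molecular or condensed matter problems. We obtain a low energy density, and do not claim that training finds the global minimum of the noisy energy. The constants come from compactness and ergodicity arguments. We have not estimated them, and we expect the resulting threshold to be extremely small.

Two questions seem most important. The first is whether a threshold exists without dropout, which would require another way to control the influence of distant noisy terms. The second is whether some rigid probe has a landscape simple enough to give a practical threshold and to make the Gaussian noise unnecessary.
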